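# A Short Convergence Proof for Event-Triggered Distributed Subgradient Optimization over Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Lü and Li that their event-triggered distributed subgradient algorithm drives all agents to one common optimal solution. The local objectives are convex with bounded subgradients, and their sum attains its minimum. The digraphs are weight-balanced and jointly connected over windows of fixed length, and the self-weights and nonzero mixing weights are bounded away from zero. The step-sizes are square summable but not summable. The proof uses no products of mixing matrices, no convolution estimates, and no separate consensus theorem. It rests on one inequality for the sum of the agents' squared distances to a minimizer, which yields consensus and optimality together. The step-sizes need not be monotone, and the trigger thresholds need only be square summable. A small example illustrates the argument.

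## 1. Introduction

A basic task for a multiagent system is to minimize a sum of convex functions when each agent knows one summand and communicates only with its current neighbors. The distributed subgradient method of Nedić and Ozdaglar [2] does this by combining local averaging with local subgradient steps. Event-triggered versions save communication: an agent refreshes its broadcast value only when that value has become too inaccurate. Lü and Li [1, Theorem 14] showed that such a scheme converges to an optimal solution over uniformly strongly connected, weight-balanced digraphs. Kajiyama et al. [3] later studied a projected event-triggered method, and Kim and Choi [4] an event-triggered gradient-push method.

The established way of proving such theorems has four stages, as in Nedić et al. [5], Nedić and Olshevsky [6], and [1, 4]; see also the survey [7].

1. Show that products of the mixing matrices converge geometrically.
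2. Unroll the recursion and bound the disagreement by a convolution, which is then summed against the step-sizes.
3. Derive a perturbed subgradient inequality.
4. Conclude by a quasi-Fejér argument.

The recent one-step Lyapunov analysis of gradient tracking by Alghunaim [8] avoids unrolling, but takes the contraction of matrix products as a hypothesis. Every proof of the present theorem that we know of relies on a mixing estimate of this kind. The proof below omits stages 1 and 2.

Two earlier works are closest to our argument. For pure averaging, Nedić et al. [9] computed the quadratic energy lost in a doubly stochastic step and bounded the loss over a window from below, using sorted states and cuts. Margellos et al. [10] kept the squared distance between an agent's new state and its local average, and used it to absorb the consensus error, which they estimated through transition matrices. Our other tools are also classical. The three-point identity is the Euclidean case of that of Chen and Teboulle [11]. Bounding a quadratic form along paths is the method of Diaconis and Stroock [12], used in [13] for networks that are strongly connected at every step. Treating a block of iterations as one subgradient step comes from Nedić and Bertsekas [14]. The closing argument is the usual quasi-Fejér one; see [15] and [6, Lemma 7].

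*Contributions.* Firstly, we measure the energy loss between each agent's *new* state and the *old* states that it averages. This loss is a sum over the edges of a connected graph of agent–time pairs, so a single path shows that it controls all the states of a window (Lemma 7). Secondly, the loss absorbs every error term, so a window of the distributed algorithm satisfies the inequality of one centralized subgradient step (Lemma 8). Thirdly, we deduce the full theorem of [1] under the assumptions summarized in the abstract (Theorem 9). No result from the literature is used in the proofs.

Section 2 describes the problem and the network. Section 3 contains the algorithm and the proof. Section 4 works through an example, and Section 5 concludes.

## 2. Preliminaries and Concepts

*2.1. Algebraic Graph Theory.* The network at time $t=0,1,\dots$ is a weighted digraph $G(t)=\{V,E(t),W(t)\}$ on $V=\{1,\dots,N\}$, without self-loops. An edge $(j,i)\in E(t)$ means that agent $i$ hears agent $j$. Its weight $w_{ij}(t)$ is positive, and all other entries of $W(t)$ are zero. A path is *simple* if it repeats no vertex.

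*2.2. Notations.* We write $x^Ty$ and $\|x\|$ for the Euclidean inner product and norm on $\mathbb R^n$. Sums over $i$ or $j$ run over $V$. Given the integer $B$ of Assumption 2 below, the $k$th *window* is $I_k=\{kB,\dots,(k+1)B-1\}$, for $k\ge0$.

*2.3. Distributed Optimization Problem.* Agent $i$ holds a convex function $f_i:\mathbb R^n\to\mathbb R$, and the common goal is to

$$\text{minimize } f(x)=\sum_i f_i(x)\quad\text{over } x\in\mathbb R^n. \tag{1}$$

As in [1], the set $X^*$ of minimizers is assumed nonempty. It may be unbounded. The optimal value is $f^*$. A subgradient of $f_i$ at $x$ is a vector $d$ such that

$$d^T(x-z)\ge f_i(x)-f_i(z)\quad\text{for all } z\in\mathbb R^n. \tag{2}$$

Our assumptions carry the same numbers as their counterparts in [1].

**Assumption 1** (weight balance). For all $i$ and $t$, $\sum_j w_{ij}(t)=\sum_j w_{ji}(t)$.

**Assumption 2** (joint connectivity). There is an integer $B\ge1$ such that, for every $k\ge 0$, the graph $(V,\bigcup_{t\in I_k}E(t))$ is connected when edge directions are ignored.

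**Assumption 3** (bounded subgradients). Every subgradient of every $f_i$ has norm at most $L$.

A finite convex function has a subgradient at every point, so (2) and Assumption 3 make each $f_i$ Lipschitz with constant $L$.

## 3. Main Results

*3.1. Distributed Subgradient Algorithm.* Fix a gain $h>0$, step-sizes $g(t)>0$, thresholds $\varepsilon(t)\ge0$, and arbitrary initial states $x_i(0)\in\mathbb R^n$. The algorithm of [1] is

$$x_i(t+1)=x_i(t)+h\sum_j w_{ij}(t)\bigl(\hat x_j(t)-\hat x_i(t)\bigr)-hg(t)\,d_i(t), \tag{3}$$

where $d_i(t)$ is any subgradient of $f_i$ at $x_i(t)$. The broadcast values are given by $\hat x_i(0)=x_i(0)$ and, for $t\ge1$, by the trigger rule

$$\hat x_i(t)=\begin{cases}x_i(t)&\text{if }\|\hat x_i(t-1)-x_i(t)\|>\varepsilon(t),\\ \hat x_i(t-1)&\text{otherwise.}\end{cases} \tag{4}$$

Thus the error $e_i(t)=\hat x_i(t)-x_i(t)$ always satisfies $\|e_i(t)\|\le\varepsilon(t)$.

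*Remark 4.* Put $a_{ij}(t)=hw_{ij}(t)$ for $i\ne j$, and $a_{ii}(t)=1-h\sum_jw_{ij}(t)$. The rows of $[a_{ij}(t)]$ sum to one, and by Assumption 1 so do its columns. In this notation, (3) reads

$$x_i(t+1)=\sum_ja_{ij}(t)x_j(t)+r_i(t)-hg(t)d_i(t),\qquad r_i(t)=\sum_ja_{ij}(t)e_j(t)-e_i(t). \tag{5}$$

**Assumption 5** (step-sizes and thresholds). $\sum_tg(t)=\infty$, $\sum_tg(t)^2<\infty$, and $\sum_t\varepsilon(t)^2<\infty$.

**Assumption 6** (nondegeneracy). There is $\eta>0$ such that, for all $i,j,t$, we have $a_{ii}(t)\ge\eta$, and $a_{ij}(t)\ge\eta$ whenever $a_{ij}(t)>0$.

The matrix $[a_{ij}(t)]$ is therefore doubly stochastic, which gives

$$\|r_i(t)\|\le2\varepsilon(t),\qquad\sum_ir_i(t)=0. \tag{6}$$

*3.2. Convergence Analysis.* We use three quantities:

$$\begin{aligned}
U(t,z)&=\sum_i\|x_i(t)-z\|^2,\\
D(t)&=\sum_{i,j}a_{ij}(t)\,\|x_i(t+1)-x_j(t)\|^2,\\
\Delta_k&=\operatorname{diam}\{x_i(t): i\in V,\ kB\le t\le(k+1)B\}.
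\end{aligned}$$

Set $\kappa=\eta/(2N(B+1))$. The first lemma is the only place where connectivity enters.

**Lemma 7.** *Under Assumptions 2 and 6, for every $k\ge0$,*

$$\sum_{t\in I_k}D(t)\ge2\kappa\Delta_k^2. \tag{7}$$

*Proof.* Form an undirected graph on the $N(B+1)$ pairs $(i,t)$ with $i\in V$ and $kB\le t\le(k+1)B$, joining $(j,t)$ to $(i,t+1)$ whenever $a_{ij}(t)>0$. Give this edge the length $\|x_i(t+1)-x_j(t)\|$. Since $a_{ii}(t)>0$, all pairs belonging to one agent lie in one component. By Assumption 2, the whole graph is then connected.

Take a simple path between two vertices whose states are at distance $\Delta_k$, and let $\ell_1,\dots,\ell_m$ be its edge lengths, where $m<N(B+1)$. Distinct edges correspond to distinct terms of $\sum_{t\in I_k}D(t)$, each with coefficient at least $\eta$. The triangle and Cauchy–Schwarz inequalities give

$$\Delta_k^2\le\Bigl(\sum_{p=1}^m\ell_p\Bigr)^2\le N(B+1)\sum_{p=1}^m\ell_p^2\le\frac{N(B+1)}{\eta}\sum_{t\in I_k}D(t).\qquad\square$$

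Next, put

$$y_k=x_1(kB),\qquad\gamma_k=h\sum_{t\in I_k}g(t),\qquad u_k=4N\sum_{t\in I_k}\bigl(hLg(t)+\varepsilon(t)\bigr).$$

**Lemma 8.** *Under Assumptions 1, 2, 3, and 6, for every $k\ge0$ and $z\in\mathbb R^n$,*

$$U((k+1)B,z)+\kappa\Delta_k^2+2\gamma_k\bigl(f(y_k)-f(z)\bigr)\le U(kB,z)+\frac{u_k^2}{4\kappa}. \tag{8}$$

*Proof.* Fix $t\in I_k$, suppress the argument $t$, and write $x_i^+=x_i(t+1)$. Multiply the identity

$$\|x_j-z\|^2=\|x_i^+-z\|^2+\|x_i^+-x_j\|^2+2(x_j-x_i^+)^T(x_i^+-z)$$

by $a_{ij}$ and sum over $i$ and $j$. Rows and columns sum to one, and $\sum_ja_{ij}(x_j-x_i^+)=hgd_i-r_i$ by (5). Hence

$$U(t,z)=U(t+1,z)+D(t)+2\sum_i(hgd_i-r_i)^T(x_i^+-z). \tag{9}$$

The points $x_i$, $x_i^+$, and $y_k$ are within $\Delta_k$ of one another. By (2) and Assumption 3,

$$d_i^T(x_i^+-z)\ge f_i(x_i)-f_i(z)-L\Delta_k\ge f_i(y_k)-f_i(z)-2L\Delta_k,$$

and by (6),

$$\sum_ir_i^T(x_i^+-z)=\sum_ir_i^T(x_i^+-y_k)\le2N\varepsilon\Delta_k.$$

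Inserting these bounds in (9) gives

$$U(t+1,z)+D(t)+2hg\bigl(f(y_k)-f(z)\bigr)\le U(t,z)+4N(hLg+\varepsilon)\Delta_k.$$

Now sum over $t\in I_k$, apply (7), and use $u_k\Delta_k\le\kappa\Delta_k^2+u_k^2/(4\kappa)$. $\square$

**Theorem 9** (consensus and optimization). *Let the $f_i$ be convex, let $X^*$ be nonempty, and let Assumptions 1, 2, 3, 5, and 6 hold. For the states generated by (3) and (4), there is $x^*\in X^*$ such that*

$$\lim_{t\to\infty}\|x_i(t)-x^*\|=0\quad\text{for all } i\in V. \tag{10}$$

*Proof.* Let $c_k=u_k^2/(4\kappa)$. By the Cauchy–Schwarz inequality,

$$u_k^2\le32N^2B\sum_{t\in I_k}\bigl(h^2L^2g(t)^2+\varepsilon(t)^2\bigr),$$

so Assumption 5 gives $\sum_kc_k<\infty$. It also gives $\sum_k\gamma_k=\infty$.

Take $z\in X^*$. All three terms on the left of (8) are then nonnegative, and summing over $k$ shows that

$$\sup_kU(kB,z)<\infty,\qquad\sum_k\Delta_k^2<\infty,\qquad\sum_k\gamma_k\bigl(f(y_k)-f^*\bigr)<\infty.$$

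Thus $\{y_k\}$ is bounded, $\Delta_k\to0$, and $\liminf_kf(y_k)=f^*$. Since $f$ is continuous, some subsequence $y_{k_m}$ converges to a point $x^*\in X^*$.

Apply (8) again, now with $z=x^*$. For all $k\ge k_m$,

$$U(kB,x^*)\le U(k_mB,x^*)+\sum_{l\ge k_m}c_l\le N\bigl(\|y_{k_m}-x^*\|+\Delta_{k_m}\bigr)^2+\sum_{l\ge k_m}c_l.$$

The right side tends to zero as $m\to\infty$, so $U(kB,x^*)\to0$. Finally, for $t\in I_k$,

$$\|x_i(t)-x^*\|\le\Delta_k+U(kB,x^*)^{1/2},$$

which proves (10). $\square$

*Remark 10.* Theorem 9 contains [1, Theorem 14]. The uniform strong connectivity assumed there implies Assumption 2. The thresholds there are $\varepsilon(t)=c(1-\beta)\beta^t$ with $c>0$ and $0<\beta<1$, which are square summable. The step-sizes there are additionally nonincreasing. Part (b) of Assumption 6 in [1] is printed with "$a_{ij}(t)\ge0$" where "$a_{ij}(t)>0$" is evidently meant, and either reading implies our Assumption 6. We do not claim that the weaker conditions on $g$ and $\varepsilon$ are beyond the established method, only that they cost nothing here.

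*Remark 11.* The usual analyses discard the energy lost in averaging, and must then recover consensus from a mixing estimate. Such an estimate follows information forward in time until it has crossed the network, which takes $(N-1)B$ steps in [1]. The path in Lemma 7 may run against both the edges and the order of time, so one window is enough and no contraction has to be proved.

## 4. Numerical Example

The following hand computation illustrates the two lemmas. It plays no part in the proof.

*Example 1.* Let $N=3$, $n=1$, and $h=1$, with $f_1(x)=|x|$, $f_2(x)=|x-2|$, and $f_3(x)=0$. Then $X^*=[0,2]$ and $L=1$. At even times agents 1 and 2 are linked in both directions with weight $1/2$, and at odd times agents 2 and 3 are linked in the same way. Hence $B=2$, $\eta=1/2$, and $\kappa=1/36$.

Take $g(t)=1/(t+1)$ for even $t$, $g(t)=2/(t+1)$ for odd $t$, and $\varepsilon(t)=4/(t+1)$. The step-sizes are not monotone and the thresholds are not summable, but Theorem 9 applies. One trajectory begins as follows.

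| $t$ | $x(t)$ | $\hat x(t)$ | $U(t,0)$ |
|---|---|---|---|
| 0 | $(8,\,0,\,-4)$ | $(8,\,0,\,-4)$ | $80$ |
| 1 | $(3,\,5,\,-4)$ | $(3,\,5,\,-4)$ | $50$ |
| 2 | $(2,\,-0.5,\,0.5)$ | $(3,\,-0.5,\,0.5)$ | $4.5$ |

Here $D(0)=34$ and $D(1)=42.5$. With $z=0$, identity (9) reads $80=50+34-4$ at $t=0$, and $50=4.5+42.5+3$ at $t=1$.

The diameter $\Delta_0=12$ is spanned by the path through the agent–time pairs $(1,0),(2,1),(3,2),(3,1)$, whose last edge runs backward in time. Its edge lengths are $3$, $4.5$, and $4.5$, and in agreement with (7),

$$D(0)+D(1)=76.5\ \ge\ \tfrac12\,(3^2+4.5^2+4.5^2)=24.75\ \ge\ 2\kappa\Delta_0^2=8.$$

## 5. Conclusion and Future Work

Under the hypotheses of Theorem 9, convergence of the event-triggered algorithm of [1] follows from one energy identity and one path estimate. Together they give inequality (8), from which consensus and optimality are obtained at once. We have not tried to optimize the constant $\kappa$. Weight balance is used in (6) and (9), and it remains to be seen whether an equally short argument covers push-sum methods on unbalanced digraphs.
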